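# On the Power of Differentiable Reinforcement Learning: When Exploration Is No Harder than Prediction

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which reinforcement learning problems can be solved by gradient updates on a differentiable policy and critic. For general efficient algorithms, exploration is known to be harder than prediction under a cryptographic assumption. We show that this gap closes for statistical query (SQ) learners, and hence for gradient descent with large batches and limited precision.

Suppose that SQ learners can predict one step forward and one step backward in a low-rank MDP with unknown features. Then plain actor-critic updates on a suitable model find a near-optimal policy, in polynomial time if the learners are efficient. No optimization oracle, simulator or reachability assumption is needed. For Block MDPs this gives an equivalence: large-batch actor-critic can solve them exactly when large-batch gradient descent can solve the underlying supervised problem. For general low-rank MDPs, forward prediction alone is not enough. Over arbitrary MDPs, policy gradient, actor-critic, SQ learning and sample-based learning form a strict hierarchy.

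## 1 Introduction

Deep reinforcement learning (RL) rests on the hope that a model which can be trained to predict can also be trained to act. For prediction, the reach of gradient training is well understood. Single-example SGD can emulate any efficient learner (Abbe and Sandon, 2020). When the batch size $b$ is large relative to the gradient precision $\rho$, mini-batch SGD ($\mathsf{bSGD}$) has exactly the power of statistical queries (Abbe et al., 2021). An agent, however, must also find the data it learns from.

The standard models for studying this with rich observations are Block MDPs and, more generally, low-rank MDPs. Polynomially many episodes suffice in both, but the general algorithms call optimization oracles (Du et al., 2019; Misra et al., 2020; Agarwal et al., 2020; Modi et al., 2024; Mhammedi et al., 2023). Oracle-free algorithms are known when the features are given (Jin et al., 2020) or form a sparse subset of a given list (Golowich et al., 2024a).

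Recent work indicates that ordinary supervised learning cannot replace these oracles. Golowich et al. (2024b) construct Block MDPs in which reward-free exploration is cryptographically harder than regression. They also show that a regression oracle does not suffice for finding a good policy. Rohatgi and Foster (2025) identify a stronger problem, regression on *pairs* of observations, as the minimal oracle for reward-free exploration in Block MDPs. These results allow regression to be easy for any reason at all. We are interested in one particular reason:

> **If gradient descent can learn to predict in an environment, can it also learn to explore and control it?**

**Our Contributions.** We show that it can, in every low-rank MDP, provided that prediction is possible in both directions of time (Theorem 1). In a Block MDP the two directions are the same supervised problem, and the condition becomes necessary and sufficient (Theorem 2). Thus no separation of exploration from regression in Block MDPs can be built on a polynomial-time SQ learner. Any such learner yields a polynomial-time RL algorithm. This covers, for instance, hidden states determined by halfspaces without a margin (Corollary 1).

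We also characterize large-batch actor-critic on arbitrary MDPs. It is equivalent to a restricted form of SQ learning, and lies strictly between policy gradient and general SQ learning (Theorem 3).

**Features from Coin Flips.** Before it has explored, an agent has no informative labels to regress on. We therefore run the backward predictor on labels that are fair coin flips, discard its output, and keep its *queries*. For a gradient method, these come from its gradients along a training run on random labels. The forward predictions of these queries turn out to span, approximately, the forward predictions of all bounded functions. They form a linear representation of the MDP, in which the agent can explore.

Running an SQ learner on uninformative answers is the classical route to SQ lower bounds (Blum et al., 1994). Obtaining a weak predictor without labels and strengthening it through a second view comes from co-training (Blum and Mitchell, 1998; Balcan and Blum, 2010). Exploration by elliptical bonuses is standard (Agarwal et al., 2020; Modi et al., 2024), and backward structure was exploited for sample efficiency by Huang et al. (2023). From Golowich et al. (2024a) we take the idea of repeating exploration until no computed policy reaches new territory. The new steps are to obtain a whole representation from a learner's queries, and to explore with a representation that is accurate only on average.

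## 2 Learning Paradigms

An episode has $H$ steps. At step $h$ the agent sees $x_h$ and chooses one of $A$ actions $a_h$. It receives $r_h\in[0,1]$ and $x_{h+1}$, whose joint law depends only on $h$ and $z_h=(x_h,a_h)$. Observations are strings of $\mathrm{poly}(n)$ bits, and $x_{H+1}$ is a fixed dummy symbol.

Policies are Markov, may be randomized, and may depend on $h$. We write $q_h^\pi$ for the law of $x_h$ under $\pi$, and $J(\pi)=\mathbb E^\pi\sum_h r_h$.

A type of method *learns* a class of MDPs if, for each $\varepsilon\in(0,1)$, one such method returns $\hat\pi$ with $J(\hat\pi)\ge\max_\pi J(\pi)-\varepsilon$, with probability at least $1-\varepsilon$, on every member of the class. All its parameters must be polynomial in $n,H,A,1/\varepsilon$. It learns *efficiently* if all its computations, including the evaluation of models and queries, also take polynomial time.

**Differentiable Reinforcement Learning.** A differentiable model maps $w\in\mathbb R^p$ to a policy $\pi_w$ and a critic $V_w$, with $V_w(H+1,\cdot)=0$. The actor-critic direction of an episode is

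$$
g=\sum_{h=1}^H\big(r_h+V_w(h+1,x_{h+1})-V_w(h,x_h)\big)\,\big(\nabla\log\pi_w(a_h\mid h,x_h)+\nabla V_w(h,x_h)\big).
$$

A $\mathsf{bAC}$ method starts from a possibly random $w$ and takes $T$ steps $w\leftarrow w+\gamma\hat g$. It then outputs $\pi_w$. We use the rounding model of Abbe et al. (2021): $\hat g$ is any point of $\rho\mathbb Z^p$ within $3\rho/4$, in each coordinate, of the average of $g$ over $b$ fresh episodes of $\pi_w$. The rounding may depend adversarially on the MDP and on everything drawn so far.

To fix the scale, $\rho\le1$, and training stops if $|V_w|$, $\|\nabla V_w\|_\infty$ or $\|\nabla\log\pi_w\|_\infty$ exceeds $2$ at some input. Actions of probability zero are ignored here.

A policy gradient ($\mathsf{bPG}$) method is defined in the same way, with $g=(\sum_hr_h-c)\sum_h\nabla\log\pi_w(a_h\mid h,x_h)$ for a constant baseline $c\in[0,H]$.

A method is *large-batch* if $b\rho^2\ge C_0H^4\log(2Tp/\varepsilon)$, where $C_0$ is a large absolute constant. For $\mathsf{bSGD}$ we use the same definition with $H=1$.

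**PAC and SQ Learning.** A $\mathsf{PAC}$ method may process sampled episodes in any way. An $\mathsf{SQ}$ method submits a policy and a $[0,1]$-valued function of the whole episode. It receives the expectation, up to an adversarial error $\tau$.

**Low-Rank and Block MDPs.** An MDP has *rank $d$* if, for each $h$, the conditional laws of $x_{h+1}$ given $z_h$ span a space of dimension at most $d$. The learner knows only the bound $d$, which is polynomial.

An *emission family* $\mathcal Q$ is a set of tuples $(Q_1,\dots,Q_S)$ of distributions with disjoint supports, where $S\le\mathrm{poly}(n)$. In a *Block MDP over $\mathcal Q$*, each step uses an unknown tuple from $\mathcal Q$. Hidden states $s_h\in[S]$ and rewards follow an arbitrary tabular MDP, and the agent sees $x_h\sim Q_{s_h}$. Such an MDP has rank $S$.

**Prediction.** A regression problem consists of an input law and a target $f$ with values in $[0,1]$. An SQ learner may ask for $\mathbb E[\phi]$ and $\mathbb E[\phi f]$, for any $[0,1]$-valued $\phi$. This is the usual SQ access to labels $y\sim\mathrm{Bernoulli}(f(x))$.

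A set of regression problems is *SQ-learnable* if, for every $\epsilon$, there is a learner with polynomially many queries and random bits, and inverse-polynomial tolerance, that has the following guarantee. With probability at least $1-\epsilon$ over its random bits, every valid sequence of answers leads to an output $\hat f\in[0,1]$ with $\mathbb E|\hat f-f|\le\epsilon$.

Fix an MDP and a step $h$. Let $\nu$ be the law of $z_h$ when a finite mixture of policies is followed to step $h$ and $a_h$ is then uniform. For $[0,1]$-valued functions $\psi$ and $v$, define:

- the *forward problem*, with input $z_h\sim\nu$ and target $P\psi(z_h)=\mathbb E[\psi(r_h,x_{h+1})\mid z_h]$;
- the *backward problem*, with input $x_{h+1}$ and target $P^\dagger v(x_{h+1})=\mathbb E_\nu[v(z_h)\mid x_{h+1}]$.

The *supervised problems of $\mathcal Q$* have as input law any mixture of the components of a tuple in $\mathcal Q$. Their target is any function of the component that emitted the input.

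## 3 Main Results: bAC versus Supervised Learning and SQ

Our main theorem reduces RL to prediction.

**Theorem 1 (Prediction to $\mathsf{bAC}$).** *Let $\mathcal M$ be a class of rank-$d$ MDPs whose forward and backward problems are SQ-learnable. Then, **for every batch size $b$**, $\mathsf{bAC}$ learns $\mathcal M$, with $T$, $p$ and $1/\rho$ bounded by a polynomial that does not depend on $b$.*

*Furthermore, if the two SQ learners are efficient, so is the $\mathsf{bAC}$ method. In particular, $\mathcal M$ can then be learned from sampled episodes in polynomial time.*

For Block MDPs the reduction can be reversed.

**Theorem 2 (Exploration equals prediction).** *For every emission family $\mathcal Q$, the following are equivalent.*

1. *Large-batch $\mathsf{bSGD}$ learns the supervised problems of $\mathcal Q$ to arbitrarily small excess square loss.*
2. *The supervised problems of $\mathcal Q$ are SQ-learnable.*
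3. *Large-batch $\mathsf{bAC}$ learns all Block MDPs over $\mathcal Q$.*
4. *$\mathsf{SQ}$ methods learn all Block MDPs over $\mathcal Q$.*

*Furthermore, the four statements remain equivalent if each is required to hold efficiently.*

Statement 4 allows any bounded statistic of an episode, including the gradient of a world model or of an auxiliary loss. On these classes, large-batch training gains at most a polynomial factor from such additions.

**Corollary 1.** *Let $\mathcal C$ be a Boolean concept class that is efficiently SQ-learnable under every distribution. Consider Block MDPs whose observations are pairs $(i,u)\in[S]\times\{0,1\}^n$ and whose hidden state at step $h$ is $(i,c_{h,i}(u))$, for unknown $c_{h,i}\in\mathcal C$. These are learnable in time $\mathrm{poly}(n,S,A,H,1/\varepsilon)$, for arbitrary dynamics and emission distributions.*

Examples of $\mathcal C$ are decision lists (Kearns, 1998) and halfspaces with no margin assumption (Blum et al., 1998), and therefore polynomial threshold functions of constant degree.

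The last theorem shows that the critic and backward prediction are both needed, and that statements 3 and 4 differ outside Block MDPs. We identify each paradigm with the collection of classes it learns.

**Theorem 3 (Separations).** *With large batches, $\mathsf{bPG}\subsetneq\mathsf{bAC}\subsetneq\mathsf{SQ}\subsetneq\mathsf{PAC}$. Specifically:*

- *(a) $\mathsf{bPG}$ cannot learn deterministic MDPs with two observations per step.*
- *(b) Some class is efficiently learned by $\mathsf{SQ}$ methods and is not learned by $\mathsf{bAC}$.*
- *(c) Some class of rank-two MDPs has efficiently SQ-learnable forward problems and is efficiently learned from samples, but is not learned by $\mathsf{SQ}$ methods.*

*All three lower bounds are exponential and unconditional.*

Part (a) is the familiar vanishing of gradients on a combination lock (see Agarwal et al., 2021). Part (b) separates model-free from model-based learning, as did Sun et al. (2019), but places no restriction on the class of critics. Part (c) is an SQ counterpart to the cryptographic hardness result for low-rank MDPs of Rohatgi and Foster (2025).

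**Proof Outline.** Section 4 introduces *product queries* and uses them to solve low-rank MDPs. Section 5 shows that actor-critic can simulate product queries at any batch size, and can do nothing more at large batch sizes. Appendix A analyzes the exploration algorithm, and Appendices B and C derive the results above.

## 4 The Product Query Model

A *product query* asks for

$$
\mathbb E^\pi[\phi(z_h)\,\psi(x_{h+1})]\qquad\text{or}\qquad\mathbb E^\pi[\phi(z_h)\,r_h]
$$

up to error $\tau$, where $\phi$ and $\psi$ take values in $[0,1]$. Methods that use only such queries are $\mathsf{pSQ}$ methods.

**Theorem 4 (Prediction to $\mathsf{pSQ}$).** *Under the hypothesis of Theorem 1, $\mathsf{pSQ}$ learns $\mathcal M$. Furthermore, it does so efficiently if the two learners are efficient.*

Fix $h$ and $\nu$, and take the backward learner with accuracy $\epsilon_1\le1/4$ and tolerance $\tau\le1$. A *null run* executes it on the constant target $1/2$. For each query function $\psi$, we estimate $\mathbb E_\nu[\psi(x_{h+1})]$ within $\tau$. We return this estimate to an unlabeled query, and half of it to a labeled query.

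**Lemma 1 (Features from coin flips).** *Let $\psi_1,\dots,\psi_k$ be the query functions of $\lceil d\log_2(5/\tau)+\log_2(1/\delta)\rceil$ independent null runs, and let $m^*=(P\psi_1,\dots,P\psi_k)$. With probability at least $1-\delta$, for every $[0,1]$-valued function $\psi$ of $x_{h+1}$ there is $c\in\mathbb R^k$ with*

$$
\|c\|_1\le 2/\tau\qquad\text{and}\qquad\mathbb E_\nu|P\psi-c\cdot m^*|\le4\epsilon_1 .
$$

*Proof Sketch.* A reweighting of $\nu$ that leaves the mean of $m^*$ unchanged gives the backward learner the same answers as coin flips do. Since the learner is correct, the reweighting can barely change the law of $x_{h+1}$. The lemma is the dual of this statement. ∎

Planning is done by fitted value iteration. The *objective* $Y=\sum_{j\le h}y_j$ is either $\xi(z_h)$, for a known $[0,1]$-valued function $\xi$, or the normalized return $\sum_{j\le H}r_j/H$.

Given laws $\nu_1,\dots,\nu_H$, the routine $\mathrm{Plan}$ sets $\hat V_{h+1}=0$ and works backward. At step $j$ it runs the forward learner under $\nu_j$, with accuracy $\epsilon_2$, on the label $y_j+\hat V_{j+1}(x_{j+1})$. It calls the result $\hat Q_j$ and sets $\hat V_j=\max_a\hat Q_j(\cdot,a)$. For the first objective it takes $\hat Q_h=\xi$ directly. For the second it clips $\hat Q_j$ to $[0,(H-j+1)/H]$, which cannot increase the error. It returns the greedy policy, extended arbitrarily after step $h$.

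In the algorithm, $\|v\|_{\Sigma^{-1}}^2=v^\top\Sigma^{-1}v$.

> **Algorithm 1.** Let the list $\Pi$ contain one arbitrary policy. Repeat steps 1–4 for $R$ rounds.
>
> 1. For each $h$, let $\nu_h$ be the law of $z_h$ under a uniformly random member of $\Pi$, with $a_h$ uniform.
> 2. For each $h<H$:
>    - Obtain $\psi_1,\dots,\psi_k$ from Lemma 1 for $\nu_h$.
>    - Run the forward learner on each $\psi_i$ with accuracy $\epsilon_2$. Call the vector of predictions $m(z)\in[0,1]^k$.
>    - Set $\Sigma_1=\lambda I$. For $t=1,\dots,L$, let
>      $$\xi_t(z)=\mathbb 1\{\|m(z)\|_{\Sigma_t^{-1}}>1\},\qquad\pi_t=\mathrm{Plan}(\xi_t),\qquad\Sigma_{t+1}=\Sigma_t+\hat M_t,$$
>      where $\hat M_t$ estimates $M_t=\mathbb E^{\pi_t}\big[\xi_t\,mm^\top/\|m\|^2_{\Sigma_t^{-1}}\big]$, evaluated at $z_h$.
> 3. Compute a *candidate* policy by running $\mathrm{Plan}$ on the normalized return.
> 4. Add all policies computed in this round to $\Pi$.
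>
> Estimate the value of each candidate within $\varepsilon/4$, and output the best.

*Proof Sketch of Theorem 4.* In some round, none of the computed policies reaches much new territory, so all regressions are accurate along these policies. By Lemma 1, the probability of stepping into new territory is nearly linear in $m$. It is small along the computed policies, hence small wherever $\xi_t=0$. A determinant argument shows that, for some $t$, the region $\xi_t=1$ is hard to reach. So no policy can reach much new territory, and the candidate of that round is near-optimal.

Two details keep the choice of accuracies from being circular. The normalization in $M_t$ limits the influence of rare, large errors of the representation. The number of iterations $L$ depends on the rank $d$, and only logarithmically on $k$. ∎

## 5 Simulating Product Queries with Actor-Critic

The next lemma adapts the register-and-clock simulation of Abbe et al. (2021) to temporal-difference updates.

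**Lemma 2 ($\mathsf{pSQ}$ to $\mathsf{bAC}$).** *For every $b$, a method that makes $K$ product queries of tolerance $\tau\le1$ and uses $r$ random bits can be simulated, except with probability $\delta$, by a $\mathsf{bAC}$ method with*

$$
\rho=\frac{\tau}{72A},\qquad T=O\Big(KA\Big\lceil\frac{A^2\log(2KA/\delta)}{b\tau^2}\Big\rceil\Big),\qquad p=r+T .
$$

*Furthermore, the simulation preserves efficiency.*

*Proof.* For $[0,1]$-valued functions $\phi,\psi$ of an observation, let

$$
F(\phi,\psi)=\tfrac16\,\mathbb E^\pi\big[(1+\phi(x_h))\,(1+r_h+\psi(x_{h+1}))\big].
$$

Then

$$
\mathbb E[\phi\psi]=6\big(F(\phi,\psi)-F(\phi,0)-F(0,\psi)+F(0,0)\big),\qquad
\mathbb E[\phi r_h]=6\big(F(\phi,0)-F(0,0)\big)-\mathbb E[\phi\cdot1].
$$

If $\phi$ depends on the action, sum over $a$ the query that forces $a_h=a$ and uses $\pi(a\mid h,x)\phi(x,a)$. Each product query is therefore a combination of at most $6A$ values of $F$, with coefficients $\pm6$. It suffices to estimate each value within $2\rho$.

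The parameters are $r$ random coordinates in $\{0,\rho\}$, which hold the random bits, and registers $u_1,\dots,u_T$, initially zero. We take $\gamma=1$, so all iterates lie in $\rho\mathbb Z^p$.

Consider a lattice point whose first zero register is $u_t$. The random bits and earlier registers determine the next value of $F$ to estimate, with its $\pi,h,\phi,\psi$. Near this point, define

$$
\pi_w=\pi,\qquad V_w(h,x)=\tfrac16u_t(1+\phi(x))-1,\qquad V_w(h+1,x)=\psi(x),
$$

with $V_w=0$ at the other steps. If $h=H$, then $\psi$ is a constant, and we subtract it from $V_w(H,\cdot)$ instead. Near a lattice point with no zero register, $\pi_w$ is the output policy and $V_w=0$. Smooth bump functions on disjoint neighborhoods join these pieces to the uniform policy and the zero critic.

At step $t$, only coordinate $u_t$ of $g$ is nonzero. It lies in $[1/6,1]$ and has mean $F(\phi,\psi)$. The other coordinates must be rounded to zero. So $u_t$ becomes positive and records the batch average within $\rho$. By Hoeffding's inequality, averaging $O(\lceil\log(2KA/\delta)/(b\rho^2)\rceil)$ registers for each value gives accuracy $2\rho$ for all values, except with probability $\delta$. ∎

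**Lemma 3 ($\mathsf{bAC}$ and $\mathsf{bPG}$ to $\mathsf{pSQ}$).** *A large-batch $\mathsf{bAC}$ or $\mathsf{bPG}$ method can be simulated, except with probability $\varepsilon$, with $O(TpH^2)$ product queries of tolerance $\Omega(\rho/H^2)$. Furthermore, the simulation preserves efficiency.*

*Proof.* For $\mathsf{bAC}$, each coordinate of $\mathbb Eg$ is a combination of $O(H)$ product queries with bounded coefficients.

For $\mathsf{bPG}$, $\mathbb Eg=\nabla J(\pi_w)$. Its $i$th coordinate equals $2\sum_h(J(\pi^{h})-J(\pi_w))$, where $\pi^h$ replaces $\pi_w$ by $\pi_w+\frac12\partial_i\pi_w$ at step $h$ only. This is a policy because $|\partial_i\log\pi_w|\le2$. Each value of $J$ is a sum of $H$ product queries.

In both cases, estimate $\mathbb Eg$ within $\rho/8$ and round to the nearest lattice point. By Hoeffding's inequality, all batch averages are within $\rho/8$ of their means, except with probability $\varepsilon$. On this event every simulated update is a valid rounding. ∎

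## 6 Summary and Discussion

In Block MDPs, every efficient SQ learner for the supervised problem is enough for efficient exploration. In low-rank MDPs the same holds once the past can be predicted as well as the future. The reduction uses the learner's queries and not only its output, which is how it avoids the known lower bound for regression oracles.

The results have limitations. The polynomials are large. The model in Lemma 2 is engineered, and we have not implemented it as a neural network. Algorithm 1 itself does not depend on that construction: it runs on sampled episodes with any SQ learners, including a network that predicts well under large-batch training. Our lower bounds for gradient methods use adversarial rounding, which differs from the noise of exact SGD (Barzilai and Shamir, 2026).

The main open question is whether the rank assumption can be removed. Do forward and backward SQ prediction suffice for efficient RL in every MDP?

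## References

- E. Abbe, P. Kamath, E. Malach, C. Sandon, N. Srebro. On the power of differentiable learning versus PAC and SQ learning. NeurIPS, 2021.
- E. Abbe, C. Sandon. Poly-time universality and limitations of deep learning. arXiv:2001.02992, 2020.
- A. Agarwal, S. Kakade, A. Krishnamurthy, W. Sun. FLAMBE: Structural complexity and representation learning of low rank MDPs. NeurIPS, 2020.
- A. Agarwal, S. Kakade, J. Lee, G. Mahajan. On the theory of policy gradient methods. JMLR, 2021.
- B. Awerbuch, R. Kleinberg. Online linear optimization and adaptive routing. JCSS, 2008.
- M.-F. Balcan, A. Blum. A discriminative model for semi-supervised learning. JACM, 2010.
- D. Barzilai, O. Shamir. Limitations of SGD for multi-index models beyond statistical queries. arXiv:2602.05704, 2026.
- A. Blum, A. Frieze, R. Kannan, S. Vempala. A polynomial-time algorithm for learning noisy linear threshold functions. Algorithmica, 1998.
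- A. Blum, M. Furst, J. Jackson, M. Kearns, Y. Mansour, S. Rudich. Weakly learning DNF and characterizing statistical query learning using Fourier analysis. STOC, 1994.
- A. Blum, T. Mitchell. Combining labeled and unlabeled data with co-training. COLT, 1998.
- S. Du, A. Krishnamurthy, N. Jiang, A. Agarwal, M. Dudík, J. Langford. Provably efficient RL with rich observations via latent state decoding. ICML, 2019.
- N. Golowich, A. Moitra, D. Rohatgi. Exploring and learning in sparse linear MDPs without computationally intractable oracles. STOC, 2024a.
- N. Golowich, A. Moitra, D. Rohatgi. Exploration is harder than prediction: Cryptographically separating reinforcement learning from supervised learning. FOCS, 2024b.
- A. Huang, J. Chen, N. Jiang. Reinforcement learning in low-rank MDPs with density features. ICML, 2023.
- R. Impagliazzo, R. Lei, T. Pitassi, J. Sorrell. Reproducibility in learning. STOC, 2022.
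- C. Jin, Z. Yang, Z. Wang, M. Jordan. Provably efficient reinforcement learning with linear function approximation. COLT, 2020.
- M. Kearns. Efficient noise-tolerant learning from statistical queries. JACM, 1998.
- Z. Mhammedi, A. Block, D. Foster, A. Rakhlin. Efficient model-free exploration in low-rank MDPs. NeurIPS, 2023.
- D. Misra, M. Henaff, A. Krishnamurthy, J. Langford. Kinematic state abstraction and provably efficient rich-observation reinforcement learning. ICML, 2020.
- A. Modi, J. Chen, A. Krishnamurthy, N. Jiang, A. Agarwal. Model-free representation learning and exploration in low-rank MDPs. JMLR, 2024.
- D. Rohatgi, D. Foster. Necessary and sufficient oracles: Toward a computational taxonomy for reinforcement learning. COLT, 2025.
- W. Sun, N. Jiang, A. Krishnamurthy, A. Agarwal, J. Langford. Model-based RL in contextual decision processes. COLT, 2019.

## A Prediction to pSQ: Proofs of Lemma 1 and Theorem 4

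### A.1 Proof of Lemma 1

Let $D$ be the law of $x_{h+1}$ when $z_h\sim\nu$. Extend $P^\dagger$ linearly to functions $v$ with $|v|\le1$. For every function $\psi$ of $x_{h+1}$,

$$
\mathbb E_D[\psi\,P^\dagger v]=\mathbb E_\nu[v\,P\psi].
$$

Call $v$ *visible* if $\mathbb E_D|P^\dagger v|>4\epsilon_1$. Fix a visible $v$. Both $\frac12$ and $\frac12+\frac12P^\dagger v$ are backward targets under $D$. With probability at least $1/2$, the random bits of a null run are good for both.

In that case some query $\psi$ of the run has $|\mathbb E_D[\psi P^\dagger v]|>\tau$. Otherwise every answer would be valid for both targets. The output would then be within $\epsilon_1$ of both, contradicting visibility.

The functions $P^\dagger v$ lie in the unit ball of a subspace of $L^1(D)$ of dimension at most $d$, because $D\cdot P^\dagger v$ is a linear combination of transition laws. Those with $v$ visible therefore contain a $\tau/2$-net of size at most $(5/\tau)^d$. A union bound over the net shows that, with probability at least $1-\delta$,

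$$
\|\mathbb E_\nu[v\,m^*]\|_\infty>\tau/2\qquad\text{for every visible }v .
$$

Now fix $\psi$ with values in $[0,1]$. By the minimax theorem,

$$
\min_{\|c\|_1\le2/\tau}\mathbb E_\nu|P\psi-c\cdot m^*|
=\max_{|v|\le1}\Big(\mathbb E_D[\psi P^\dagger v]-\tfrac2\tau\|\mathbb E_\nu[v\,m^*]\|_\infty\Big).
$$

The bracket is negative if $v$ is visible, and at most $4\epsilon_1$ otherwise. ∎

### A.2 Proof of Theorem 4

**Parameters.** For an integer $L$ chosen below, set

$$
\sigma=\frac{\varepsilon}{6H^2},\quad
\beta=\frac{\sigma^2}{8HL},\quad
R=\Big\lceil\frac{2dH}{\beta}\Big\rceil+1,\quad
\Lambda=\frac{2dA(1+RHL)}{\beta},\quad
\epsilon_1=\frac{\beta}{8\Lambda}.
$$

Apply Lemma 1 with accuracy $\epsilon_1$ and $\delta=\varepsilon/(4RH)$. This determines $\tau$ and $k$. Set

$$
B=\frac2\tau,\qquad\lambda=\frac{\sigma^2}{2B^2},\qquad
\epsilon_2=\min\Big\{\frac{\beta\sqrt\lambda}{2\Lambda k},\ \frac{\varepsilon}{4RH(k+LH)}\Big\}.
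$$

Both $k$ and $1/\lambda$ are polynomial in $L$ and the problem parameters. So there is a polynomially bounded $L$ with

$$
\sigma L\ge2d\log(1+2Lk/\lambda)+1. \tag{1}
$$

The entries of $M_t$ are expectations of $[0,1]$-valued functions of $z_h$. Estimate them symmetrically within $\beta\lambda/(2k^2)$, and add $\frac{\beta\lambda}{2k}I$. This gives

$$
M_t\preceq\hat M_t\preceq M_t+\tfrac{\beta\lambda}{k}I. \tag{2}
$$

Every quantity the algorithm needs is a sum or average of product queries. The number of queries and the inverse tolerance are polynomial. So is the running time, if the learners are efficient.

**Removing the adversary.** The oracle may know all our random bits, so we use randomized rounding (Impagliazzo et al., 2022). Suppose that we need $K$ answers of tolerance $\tau'$. Ask with tolerance $\tau'\varepsilon/(16K)$, and round each answer to a grid of mesh $\tau'$ with a fresh uniform shift. Logarithmically many bits per shift suffice.

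Except with probability $\varepsilon/4$, the run coincides with the one in which the exact expectations are rounded. In that run, the random bits of each call to a learner are independent of the problem it is called on.

There are at most $RH$ uses of Lemma 1 and $RH(k+LH)$ forward regressions. All of them succeed except with probability $\varepsilon/2$. We assume these events from now on.

**Step 1: some round is quiet.** For each $h$ there is a distribution $\mu_h$ with $q_h^\pi\le d\mu_h$ for all $\pi$. For $h=1$ take the initial law. For $h>1$, choose among the transition laws a basis of their span with maximal absolute determinant (Awerbuch and Kleinberg, 2008). By Cramer's rule every transition law has coefficients in $[-1,1]$ in this basis, so the average of the basis works.

For the list $\Pi$ at the start of a round, define

$$
G_h=\Big\{x:\sum_{\pi\in\Pi}q_h^\pi(x)\ge\tfrac\beta2\mu_h(x)\Big\}.
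$$

These sets only grow, and $G_1$ contains every observation. Since $|\Pi|\le1+RHL$, every policy $\pi$ and every function $F\ge0$ satisfy

$$
\mathbb E^\pi\big[\mathbb 1\{x_h\in G_h\}F(z_h)\big]\le\Lambda\,\mathbb E_{\nu_h}F. \tag{3}
$$

Call a round *quiet* if each policy computed in it has $q_h^\pi(G_h^c)\le\beta$ for all $h$.

Suppose that this fails for some $\pi$ and $h$. The points of $G_h^c$ where $q_h^\pi\ge\frac\beta2\mu_h$ then have $q_h^\pi$-mass above $\beta/2$, and hence $\mu_h$-mass above $\beta/(2d)$. They all belong to $G_h$ in the next round. As $\sum_h\mu_h(G_h)\le H$, one of the $R$ rounds is quiet.

Fix a quiet round. By (3), each policy computed in it satisfies

$$
\mathbb E^\pi\min\{1,F(z_h)\}\le\beta+\Lambda\,\mathbb E_{\nu_h}F. \tag{4}
$$

Let $I_j$ be the indicator that $x_i\in G_i$ for all $i\le j$.

**Step 2: planning.** Let $\hat\pi$ be returned by $\mathrm{Plan}$ in this round, for an objective $Y$ that ends at step $h$. We claim that

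$$
\mathbb E^{\hat\pi}Y\ge\mathbb E^\pi[I_hY]-3H\beta\qquad\text{for every }\pi. \tag{5}
$$

Let $e_j$ be $\hat Q_j$ minus its regression target. Then $|e_j|\le1$ and $\mathbb E_{\nu_j}|e_j|\le\beta/\Lambda$. Telescoping along $\hat\pi$ and applying (4) gives

$$
\mathbb E^{\hat\pi}Y=\mathbb E\hat V_1(x_1)-\sum_j\mathbb E^{\hat\pi}e_j\ge\mathbb E\hat V_1(x_1)-2H\beta .
$$

For any $\pi$, inequality (3) and $\hat V_{j+1}\ge0$ give

$$
\mathbb E^\pi[I_j\hat V_j]\ge\mathbb E^\pi[I_j\hat Q_j]\ge\mathbb E^\pi[I_jy_j]+\mathbb E^\pi[I_{j+1}\hat V_{j+1}]-\beta .
$$

Summing over $j$ yields $\mathbb E\hat V_1(x_1)\ge\mathbb E^\pi[I_hY]-H\beta$. This proves (5).

**Step 3: some bonus is rarely collected.** Fix $h<H$ and put $\eta_t=\mathbb E^{\pi_t}\xi_t(z_h)$. Since $\operatorname{tr}(\Sigma_t^{-1}M_t)=\eta_t$, inequality (2) gives

$$
\log\det\Sigma_{t+1}-\log\det\Sigma_t\ge\log(1+\eta_t)\ge\eta_t/2 .
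$$

The true features $m^*(z)$ lie in a subspace $W\subseteq\mathbb R^k$ of dimension at most $d$. Let $\Gamma_t$ be the compression of $\Sigma_t$ to $W^\perp$, and let $m_\perp$ be the projection of $m$ onto $W^\perp$. Then

$$
\|m_\perp\|_{\Gamma_t^{-1}}=\max\{c\cdot m:\ c\in W^\perp,\ c^\top\Sigma_tc\le1\}
\le\min\Big\{\|m\|_{\Sigma_t^{-1}},\ \frac{\|m-m^*\|_2}{\sqrt\lambda}\Big\}.
$$

Also $\mathbb E_{\nu_h}\|m-m^*\|_2\le k\epsilon_2\le\beta\sqrt\lambda/\Lambda$. By concavity of $\log\det$, together with (2) and (4),

$$
\log\det\Gamma_{t+1}-\log\det\Gamma_t
\le\mathbb E^{\pi_t}\Bigg[\xi_t\frac{\|m_\perp\|^2_{\Gamma_t^{-1}}}{\|m\|^2_{\Sigma_t^{-1}}}\Bigg]+\beta
\le\mathbb E^{\pi_t}\min\Big\{1,\frac{\|m-m^*\|_2}{\sqrt\lambda}\Big\}+\beta\le3\beta .
$$

The determinant of a positive definite matrix is at most the product of the determinants of its two diagonal blocks. Moreover $\Sigma_{L+1}\preceq(\lambda+2Lk)I$. Hence

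$$
\tfrac12\sum_{t\le L}\eta_t\le\log\det(\Sigma_{L+1}/\lambda)\le d\log(1+2Lk/\lambda)+3\beta L .
$$

Since $6\beta L\le1$, condition (1) gives an index $t^*$ with $\eta_{t^*}\le\sigma$.

**Step 4: the bonus detects every exit.** Let $f(z)=\Pr(x_{h+1}\notin G_{h+1}\mid z_h=z)$. By Lemma 1 there is $c$ with $\|c\|_1\le B$ and

$$
\mathbb E_{\nu_h}|f-c\cdot m|\le4\epsilon_1+B\epsilon_2\le\beta/\Lambda. \tag{6}
$$

The round is quiet, so $\mathbb E^{\pi_t}f\le\beta$. With (4) and (6), this gives $\mathbb E^{\pi_t}\min\{1,|c\cdot m|\}\le3\beta$.

Put $s_t=c^\top\Sigma_tc$, so that $s_1\le\sigma^2/2$. Suppose that $s_t\le1$. By Cauchy–Schwarz, $|c\cdot m|/\|m\|_{\Sigma_t^{-1}}\le1$. Where $\xi_t=1$, this ratio is also at most $|c\cdot m|$. Thus (2) gives

$$
s_{t+1}\le s_t+\mathbb E^{\pi_t}\min\{1,|c\cdot m|\}+\beta\le s_t+4\beta .
$$

By induction, $s_t\le\sigma^2/2+4\beta L\le\sigma^2$ for all $t$. Consequently $|c\cdot m(z)|\le\sigma$ whenever $\xi_t(z)=0$, and so, pointwise,

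$$
f\le\xi_{t^*}+\sigma+|f-c\cdot m| .
$$

Multiply by $I_h$ and take the expectation under an arbitrary policy $\pi$. Bound the first term by (5), and the last by (3) and (6). We obtain

$$
\Pr{}^\pi(I_h=1,\ I_{h+1}=0)\le(\sigma+3H\beta)+\sigma+\beta\le3\sigma .
$$

**Step 5: conclusion.** Summing over $h<H$, every policy has $\Pr^\pi(I_H=0)\le3\sigma(H-1)$. Apply (5) to the normalized return, with $\pi$ optimal. The candidate of the quiet round has value at least

$$
\max_\pi J(\pi)-H\big(3\sigma(H-1)+3H\beta\big)\ge\max_\pi J(\pi)-\varepsilon/2 .
$$

The final selection loses at most $\varepsilon/2$ more. ∎

## B bAC versus Supervised Learning: Proofs of Theorems 1 and 2 and Corollary 1

*Proof of Theorem 1.* Apply Theorem 4 with accuracy $\varepsilon/2$, and then Lemma 2 with $\delta=\varepsilon/2$. ∎

*Proof of Theorem 2.* **(1 ⇔ 2).** We use two results of Abbe et al. (2021, Theorems 1c and 1d).

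- If $b\rho^2>C\log(Tp/\delta)$, then $T$ steps of $\mathsf{bSGD}$ on $p$ parameters can be simulated by $Tp$ statistical queries of tolerance $\rho/8$.
- For every $b$, $K$ queries of tolerance $\tau$ can be simulated by $K\lceil C\log(K/\delta)/(b\tau^2)\rceil$ steps of $\mathsf{bSGD}$ with $\rho=\tau/16$, on a model of polynomial size.

Each simulation increases the expected square loss by at most $\delta$ on every distribution, and each preserves efficiency. For Bernoulli labels the excess square loss is $\frac12\mathbb E(\hat f-f)^2$. By Markov's inequality and Cauchy–Schwarz, making it small is polynomially equivalent to our notion of learning.

**(2 ⇒ 3).** In a Block MDP, the law of each observation is a mixture of the emission distributions. For each fixed action, a forward target depends only on $s_h$, so we can learn one action at a time. A backward target depends only on $s_{h+1}$. Both are therefore supervised problems of $\mathcal Q$. Apply Theorem 1 with a large enough polynomial $b$.

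**(3 ⇒ 4).** This is Lemma 3, since product queries are statistical queries.

**(4 ⇒ 2).** Let $f$ be the target of a supervised problem of $\mathcal Q$, and let $N=\lceil4/\epsilon\rceil$. For each $t\in\{1/N,\dots,1\}$, form a Block MDP with $H=1$. Action $1$ pays $\mathrm{Bernoulli}(f(x))$ and action $0$ pays $\mathrm{Bernoulli}(t)$. Any statistical query to this MDP can be answered with three supervised queries.

Solve each MDP with accuracy $\epsilon'=\epsilon/(4N)$. With probability at least $1-\epsilon$, all resulting policies satisfy

$$
\mathbb E\Big[|f-t|\cdot\big|\pi_t(1\mid x)-\mathbb 1\{f>t\}\big|\Big]\le\epsilon'.
$$

Let $\hat f=\frac1N\sum_t\pi_t(1\mid\cdot)$. The average of the indicators $\mathbb 1\{f>t\}$ is within $1/N$ of $f$. For each $x$, at most two thresholds have $|f(x)-t|<1/N$. Hence $\mathbb E|\hat f-f|\le3/N+N\epsilon'\le\epsilon$. ∎

*Proof of Corollary 1.* We verify statement 2 of Theorem 2. Ignore the values of $i$ whose estimated probability is below $\epsilon/(4S)$, and condition on each of the others in turn. The target is then $\alpha_0+\alpha_1c(u)$ with $c\in\mathcal C$.

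If $|\alpha_1|\le\epsilon/8$, a constant is accurate. Otherwise

$$
\mathbb E[\phi c]=(\mathbb E[\phi f]-\alpha_0\mathbb E[\phi])/\alpha_1,
$$

so inverse-polynomial approximations of $\alpha_0$ and $\alpha_1$ let us simulate the learner for $\mathcal C$. Try every pair $(\alpha_0,\alpha_1)$ on a fine enough polynomial grid, and also every constant on the grid. Output the hypothesis with the smallest estimated value of $\mathbb E[\hat f^2-2\hat ff]$. ∎

## C Separations: Proof of Theorem 3

The inclusions follow from Lemmas 2 and 3, and from answering statistical queries by sampling. In all three constructions, actions are bits and $a^*\in\{0,1\}^n$ is a uniformly random secret. Inner products are taken modulo $2$, and $\kappa=(2^n-1)^{-1/2}$.

**(a)** Let $H=n$. The observation says whether all actions so far agree with $a^*$. The last step pays $1$ if all $n$ actions agree. This class is learned by $\mathsf{bAC}$, by Theorem 2.

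For any fixed policy, the values $J(\pi)$ sum to $1$ over the choices of $a^*$. So at initialization $J(\pi_w)\le\rho/(4H)$, except with probability $4H2^{-n}/\rho$. In that case

$$
\|\nabla J(\pi_w)\|_\infty\le2H\,J(\pi_w)\le\rho/2 .
$$

With large batches, $\hat g=0$ is then a valid rounding at every step, except with probability $\varepsilon$. The policy never changes, and its value is at most $1/4$. Learning therefore requires $1/\rho\ge2^{\Omega(n)}$.

**(b)** Let $H=n+2$. The first observation is a uniform pair $(i,u)$ with $i\in[n]$ and $u\in\{0,1\}^n\setminus\{0\}$. The second is a uniform $u'$ subject to $\langle u,u'\rangle=a_i^*$. From step 3 on, the observation is the list of actions taken since step 3. The last step pays $1$ if these $n$ actions spell $a^*$.

For each $i$, one statistical query to the first two observations reveals $a_i^*$.

Compare this with the null MDP in which $u'$ is uniform and there is no reward. A product query at step 1 or 2 differs from its null value by at most $\mathbb E_u|\hat\psi(u)|$, where $\hat\psi$ is the Fourier transform of a $[0,1]$-valued function of $u'$. By Parseval's identity this is at most $\kappa$. Later product queries differ by at most $J(\pi)$, whose mean over $a^*$ is $2^{-n}\le\kappa$.

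Fix the random bits of a method that makes $K$ product queries of tolerance $\tau$, and give it the null answers. They are all valid except with probability $K\kappa/\tau$ over $a^*$. The resulting policy does not depend on $a^*$. Its expected value is therefore at most $2^{-n}+K\kappa/\tau$, while the optimum is $1$. Lemma 3 transfers this bound to $\mathsf{bAC}$.

**(c)** Let $H=n\ge2$. Observations are triples $(u,i,e)\in\{0,1\}^n\times[n^2]\times\{0,1\}$. Each step has an independent uniform secret $\theta_h\in\{0,1\}^n\setminus\{0\}$. Let $Q_{h,j}$ be the uniform law conditioned on $\langle\theta_h,u\rangle=j$.

Call an observation *open* at step $h$ if $\langle\theta_h,u\rangle=1$ and either $i>n$ or $e=\theta_{h,i}$. The first observation has law $Q_{1,1}$. If $x_h$ is open and $a_h=a_h^*$, the next observation has law $Q_{h+1,1}$, or, when $h=H$, the reward is $1$. Otherwise the next observation has law $Q_{h+1,0}$. All other rewards are zero. The rank is two, and the optimal value is $(1-\frac1{2n})^n\ge\frac12$.

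*Forward prediction is easy.* For each action the target is $\alpha_0+\alpha_1\mathbb 1\{\text{open}\}$. Under any mixture of policies, $(i,e)$ is uniform and independent of $u$. Let $\omega=\Pr(\langle\theta_h,u\rangle=1)$. The mean of the target given $(i,e)$ is $\alpha_0$ if $i\le n$ and $e\ne\theta_{h,i}$. It is $\alpha_0+\alpha_1\omega$ in every other case, including all $i>n$.

If $|\alpha_1|\omega=O(\epsilon)$, a constant has error $O(\epsilon)$. Otherwise these conditional means reveal $\theta_h$, after which we fit the two values of the target.

*Learning from samples is easy.* Gaussian elimination on first observations finds $\theta_1$. Suppose that $\theta_1,\dots,\theta_h$ and $a_1^*,\dots,a_{h-1}^*$ are known. We can then reach an open $x_h$ with probability at least $1/2$.

For each action, collect $O(n+\log(1/\varepsilon))$ successors of open observations and solve the equations $\langle\theta,u\rangle=1$. With high probability there is no solution for the wrong action, and the only solution for the right action is $\theta_{h+1}$. The reward reveals the last action.

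*Statistical queries fail.* Fix a query $(\pi,\Phi)$ and fix $a^*$. Let $\mathbb E_h$ denote expectation when the first $h$ observations follow the MDP, later observations are uniform, and all rewards are zero. Then

$$
\mathbb E_h\Phi-\mathbb E_{h-1}\Phi=\mathbb E_{h-1}\big[\pm(-1)^{\langle\theta_h,u_h\rangle}\Phi\big],
$$

where the sign is determined by the earlier steps. This is the Fourier coefficient at $\theta_h$ of a function that is bounded by $1$ and does not depend on $\theta_h$. By Parseval's identity its mean absolute value is at most $\kappa$. So $|\mathbb E_H\Phi-\mathbb E_0\Phi|$ has mean at most $n\kappa$ over the secrets.

Apply this bound to the indicator that the actions spell $a^*$. Its expectation under $\mathbb E_0$ averages to $2^{-n}$ over $a^*$. Hence $J(\pi)$ has mean at most $2^{-n}+n\kappa\le2n\kappa$.

Restoring the reward changes the expectation of $\Phi$ by at most $J(\pi)$. The true answer to any fixed query is therefore within $3n\kappa$ of $\mathbb E_0\Phi$ on average. Answer all queries by $\mathbb E_0$, as in part (b). A method with $K$ queries of tolerance $\tau$ then obtains expected value at most $2n\kappa+3n\kappa K/\tau$. Reaching a constant value requires $K/\tau\ge2^{\Omega(n)}$. ∎
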